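# Optimal Differentially Private Sampling from Rashomon Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of differential privacy (DP) for sampling from the Rashomon set of a Lipschitz, strongly convex loss. Ganesh, Thakurta and Upadhyay introduced this problem and solved it with a thresholded Gibbs distribution. Their approximate-DP guarantee needs smoothness and an inverse temperature of order $\min\{n^2,1/\psi\}$, where $n$ is the sample size and $\psi$ the threshold. They conjectured that this dependence is necessary. We show that the correct order is $\min\{n^2,n/\sqrt\psi\}$, without smoothness. We then give samplers whose risk exceeds $\psi$ by at most the optimal rate of private empirical risk minimization, for every $\psi$ and under both pure and approximate DP, and we prove matching lower bounds. We also obtain sharper population risk bounds, and a Langevin diffusion whose whole path is private at a much larger inverse temperature.

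## 1 Introduction

Differentially private empirical risk minimization (DP-ERM) asks for one model $\theta\in\mathcal C\subset\mathbb R^p$ with small empirical loss $\mathcal L(\theta;D)=\frac1n\sum_{i}\ell(\theta;d_i)$. Its optimal rates are well understood [BST14, SU16, GLL22]. To study how much good models can disagree, one needs instead to sample from the *Rashomon set* [Bre01]
$$\mathcal G_D(\psi)=\{\theta\in\mathcal C:u_D(\theta)\le\psi\},\qquad u_D=\mathcal L(\cdot;D)-\min_{\mathcal C}\mathcal L(\cdot;D).$$
Ganesh, Thakurta and Upadhyay [GTU] formalized this task. We use the case of their definition with no sampling error.

**Definition 1.1.** An algorithm is a *Rashomon sampler* with threshold $\psi$ and *slack* $\gamma\ge0$ if, for every $D$, its output density is constant on $\mathcal G_D(\psi)$, is nowhere larger than that constant, and satisfies $\mathbb E\,u_D(\theta)\le\psi+\gamma$.

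The main theorem of [GTU] concerns the Gibbs distribution
$$\pi_D(\theta)\propto\exp\big(-\beta\max\{u_D(\theta),\psi\}\big),\qquad\theta\in\mathcal C,\tag{1}$$
which has slack $p/\beta$. Suppressing other parameters and logarithms, they prove that (1) is $\varepsilon$-DP for $\beta\approx n$. For smooth, strongly convex losses they prove that (1), and a Langevin diffusion (LD) converging to it, are $(\varepsilon,\delta)$-DP for $\beta\approx\min\{n^2,1/\psi\}$. The slack therefore matches the DP-ERM rate only when $\psi\lesssim1/n^2$. We remove this restriction.

**Setting.** The set $\mathcal C$ is compact and convex with nonempty interior, and $n\ge2$. Unless stated otherwise, each $\ell(\cdot;d)$ is $L$-Lipschitz and $m$-strongly convex on $\mathcal C$. Neighboring data sets differ by the replacement of one record. We write
$$\sigma=\frac{\sqrt2\,L}{n\sqrt m},\qquad \tau=\frac\sigma\varepsilon,\qquad \Lambda=\log\frac1\delta,\qquad \Lambda_p=\min\{p,\Lambda\},$$
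with $\Lambda=\infty$ for pure DP. Upper bounds with $\delta>0$ assume $8\delta\le\varepsilon\le\Lambda$. Lower bounds assume
$$\varepsilon\le1,\qquad \varepsilon n\ge4,\qquad 0\le\delta\le\Big(\frac{\varepsilon}{4n}\Big)^2,\qquad \psi\le\frac{L^2}{32m}.\tag{R}$$

### 1.1 Related Work

**Private Rashomon sampling.** To our knowledge, the bounds of [GTU] are the best known for $\psi>0$. That paper gives a heuristic argument, based on mean estimation, that $\beta\propto\min\{n^2,1/\psi\}$ is necessary. It also leaves open whether its $(\varepsilon,\delta)$-DP sampler can be shown to land in the Rashomon set with high probability.

**Sampling and differential privacy.** For $\psi=0$, (1) is the exponential mechanism [MT07]. Minami et al. [MASN16] analyzed it for strongly convex losses, and Gopi, Lee and Liu [GLL22] found its tight privacy curve. These analyses rest on strong log-concavity, which fails for $\psi>0$. Under pure DP, [BST14] and [GTU] come within a logarithm of the optimal nonsmooth strongly convex ERM rate by first shrinking the domain.

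**Techniques we borrow.** Our samplers are mixtures of uniform distributions on nested convex sets, like the $K$-norm mechanism [HT10]. Our pure-DP score is close in spirit to the gradient-norm score of [RA19] and the inverse sensitivity score of [AD20]. Our random threshold is a variant of truncated Laplace noise [GDGK20]. The two privacy proofs for $\delta>0$ adapt the midpoint proofs of measure concentration due to Maurey [Mau91] and to Arias-de-Reyna, Ball and Villa [ABV98]. The analysis of our diffusion follows [GTU], with a new drift.

### 1.2 Our Contributions

We first sharpen the main theorem of [GTU] and disprove the conjectured dependence on $\psi$.

**Informal Theorem 1.2** (Corresponds to Theorems 2.2, 3.1 and C.1).

1. *The distribution (1) is $(\varepsilon,\delta)$-DP for $\beta$ up to order*
$$\min\Big\{\frac{m\varepsilon^2n^2}{L^2\log(1/\delta)},\ \frac{\varepsilon n}{L}\sqrt{\frac m\psi}\Big\}.$$
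*Smoothness is not needed, and the bound is tight up to a constant.*
2. *For smooth losses, an LD for a rounded version of (1) reaches this $\beta$, up to logarithms and the condition number, with its entire path private. Its privacy needs neither convexity nor smoothness.*

Even at this temperature, the slack bound $p/\beta$ grows with $\psi$. Our main result removes the growth by using different distributions.

**Informal Theorem 1.3** (Corresponds to Theorems 2.6, C.2 and C.3). *For every $\psi$ there is an $(\varepsilon,\delta)$-DP Rashomon sampler with slack*
$$O(p\Lambda_p\tau^2)=O\Big(\frac{L^2\,p\min\{p,\log(1/\delta)\}}{m\varepsilon^2n^2}\Big).$$
*If (R) holds and $p\Lambda_p\le\varepsilon^2n^2$, the minimax slack is*
$$\gamma^*(\psi)=\begin{cases}\Theta(p\Lambda_p\tau^2)&\text{if }\psi\le c\,p\Lambda_p\tau^2,\\ \Theta(\Lambda\tau\sqrt\psi)&\text{if }512\,p\Lambda\tau^2\le\psi\le(p\tau/80)^2,\\ 0&\text{if }\psi\ge(12p\tau)^2,\end{cases}$$
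*where $c>0$ is an absolute constant. The case $\delta=0$ is included.*

The pure-DP sampler is an exponential mechanism whose score is the square root of the excess loss. The approximate-DP sampler draws a secret random threshold, independently of the data, and returns an exactly uniform point of the corresponding Rashomon set.

### 1.3 Applications

**Hitting the Rashomon set.** The smallest achievable probability of missing $\mathcal G_D(\psi)$ is $\Theta(\min\{1,p\tau/\sqrt\psi\})$, under pure and approximate DP alike (Theorems 2.6 and C.2). We also answer the question of [GTU] for their own distribution.

**Population risk.** The population bound in [GTU, Theorem 2.6] contains a term $L\sqrt{\psi/m}$, which does not decay with $n$. Theorem 2.7 replaces it by $\widetilde O(L^2/(mn))$.

**Organization.** Section 2 analyzes the samplers and Section 3 the diffusion. Section 4 treats DP-ERM and convex losses, and Section 5 discusses limitations. The appendices contain standard tools (A), deferred proofs (B) and lower bounds (C).

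## 2 Rashomon Set Sampling

| | [GTU] | This paper |
|---|---|---|
| Private $\beta$ in (1) | $\varepsilon n$, or $\frac{\varepsilon^2}{\Lambda(n^{-2}+\psi)}$ if smooth | $\min\{\frac{\varepsilon^2n^2}\Lambda,\frac{\varepsilon n}{\sqrt\psi}\}$ |
| Slack, $\varepsilon$-DP | $\frac p{\varepsilon n}$ | $\frac{p^2}{\varepsilon^2n^2}$ |
| Slack, $(\varepsilon,\delta)$-DP | $\frac{p\Lambda}{\varepsilon^2n^2}+\frac{p\Lambda\psi}{\varepsilon^2}$ if smooth | $\frac{p\Lambda}{\varepsilon^2n^2}$ |
| $\psi$ giving hitting probability $1-o(1)$ | $\widetilde\omega(\frac{p^2}{\varepsilon n})$ | $\omega(\frac{p^2}{\varepsilon^2n^2})$ |

*Table 1. Comparison for $\varepsilon\le1$, treating $L$, $m$, the smoothness and the diameter as constants. The pure-DP entries of [GTU] do not use strong convexity.*

We write $|A|$ for volume, $\rho_D=\sqrt{u_D}$ and $V_D(s)=|\mathcal G_D(s)|$. When neighbors $D,D'$ are fixed we drop subscripts, and a prime always refers to $D'$. The function $h=u'-u$ is Lipschitz with constant $2L/n=\sqrt{2m}\,\sigma$. Strong convexity gives
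$$u(\theta)\ge\frac m2\|\theta-\theta^*\|^2,\qquad u\Big(\frac{x+y}2\Big)\le\frac{u(x)+u(y)}2-\frac m8\|x-y\|^2,\tag{2}$$
where $\theta^*$ minimizes $u$ over $\mathcal C$.

### 2.1 Privacy Guarantees

**Lemma 2.1.** *For neighboring data sets, $|\rho-\rho'|\le\sigma$ on $\mathcal C$.*

*Proof.* Let $y$ minimize $u'$, and put $a=\rho(\theta)$ and $b=\rho(y)$. By (2), $\|\theta-y\|\le\sqrt{2/m}\,(a+b)$. Hence
$$u'(\theta)=u(\theta)-u(y)+h(\theta)-h(y)\le a^2-b^2+2\sigma(a+b)=(a+\sigma)^2-(b-\sigma)^2.$$
So $\rho'(\theta)\le\rho(\theta)+\sigma$. The other direction is symmetric. ∎

**Theorem 2.2** (Gibbs sampler). *Let $\beta_0=\min\{1/(\Lambda\tau^2),\,1/(\tau\sqrt\psi)\}$. Sampling from (1) is $(\varepsilon,\delta)$-DP whenever $\beta\le\beta_0/32$.*

*Proof.* Let $U=\max\{u,\psi\}=u+\psi-\min\{u,\psi\}$ and $Y=\log(\pi/\pi')=\beta(U'-U)+\text{const}$. Lemma 2.1 gives $|\min\{u,\psi\}-\min\{u',\psi\}|\le2\sigma\sqrt\psi$. For $x,y\in\mathcal C$ put $z=\sqrt{m/8}\,\|x-y\|$ and $\zeta=(z-\sqrt\psi)_+$. Since $h(x)-h(y)\le4\sigma z$,
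$$Y(x)-Y(y)\le4\beta\sigma(z+\sqrt\psi)\le8\beta\sigma\sqrt\psi+4\beta\sigma\zeta.$$
The function $U$ is convex and $u\le U\le u+\psi$. Together with (2), this gives
$$\frac{U(x)+U(y)}2-U\Big(\frac{x+y}2\Big)\ge(z^2-\psi)_+\ge\zeta^2.$$
For $\lambda\ge1$ we have $4\lambda\sigma\zeta-2\zeta^2\le2\lambda^2\sigma^2$. Therefore
$$\pi(x)e^{\lambda Y(x)}\cdot\pi(y)e^{-\lambda Y(y)}\le K\,\pi\Big(\frac{x+y}2\Big)^2,\qquad K=\exp\big(8\lambda\beta\sigma\sqrt\psi+2\lambda^2\beta\sigma^2\big).$$
The Prékopa–Leindler inequality (Fact A.1) yields $\mathbb E_\pi e^{\lambda Y}\cdot\mathbb E_\pi e^{-\lambda Y}\le K$. By Jensen's inequality, the second factor is at least $(\mathbb E_\pi e^{-Y})^\lambda=1$.

Take $\lambda=4\Lambda/\varepsilon$. The bound on $\beta$ gives $\log K\le2\Lambda$, so $\Pr_\pi[Y>\varepsilon]\le Ke^{-4\Lambda}\le\delta$. Fact A.3 completes the proof. ∎

We now define the two new samplers. Each takes a parameter $r_0$ that does not depend on the data.

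**Theorem 2.3** ($\varepsilon$-DP sampler). *Sampling from the density on $\mathcal C$ proportional to*
$$\exp\Big(-\frac{(\rho_D(\theta)-r_0)_+}{2\tau}\Big)\tag{3}$$
*is $\varepsilon$-DP.*

*Proof.* By Lemma 2.1, replacing a record changes (3), and hence its integral, by a factor of at most $e^{\varepsilon/2}$. ∎

> **Algorithm 1** (Random-threshold sampler).
> 1. Let $r_c=r_0+4\Lambda\tau$. Draw $s$ with density $w(s)\propto e^{-|\sqrt s-r_c|/(2\tau)}\,\mathbf 1\{|\sqrt s-r_c|\le4\Lambda\tau\}$.
> 2. Output a uniform point of $\mathcal G_D(s)$. Do not release $s$.

**Theorem 2.4** ($(\varepsilon,\delta)$-DP sampler). *Algorithm 1 is $(\varepsilon,\delta)$-DP if $r_0^2\ge512\,p\Lambda\tau^2$.*

The ratio $V'(s)/V(s)$ can be as large as $e^{\Omega(p\sigma/\sqrt s)}$, so we cannot compare two runs at the same threshold. Instead we shift the threshold by $h(\theta)$, where $\theta$ is the output. The next lemma shows that this shift almost always controls the volume ratio.

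**Lemma 2.5.** *If $s\ge512\,p\Lambda\tau^2$ and $\theta$ is uniform on $\mathcal G(s)$, then*
$$\Pr\big[V'(s+h(\theta))>e^{\varepsilon/2}V(s)\big]\le\delta/2.$$

*Proof.* If $e^{\varepsilon/2}V(s)\ge|\mathcal C|$, the event is empty. Otherwise Fact A.2 provides $t$ and $a>0$ with
$$V'(t)=e^{\varepsilon/2}V(s),\qquad V(s+a)=e^{\varepsilon/4}V(s).$$
The same fact gives $e^{\varepsilon/4}\le(1+a/s)^p$, so
$$a\ge\frac{\varepsilon s}{4p}\ge\frac{128\Lambda\sigma^2}\varepsilon\ge16\sigma^2.\tag{4}$$
Define the compact sets
$$A=\{x\in\mathcal G(s):s+h(x)\ge t\},\qquad B=\{y\in\mathcal G'(t):u(y)\ge s+a\}.$$
The event is contained in $A$, which we may assume nonempty. Also $|B|\ge V'(t)-V(s+a)\ge\varepsilon V(s)/4$.

Take $x\in A$ and $y\in B$, and let $b=u(y)-s\ge a$. Then
$$h(x)-h(y)\ge(t-s)-(t-u(y))=b,$$
so $\|x-y\|\ge b/(\sqrt{2m}\,\sigma)$. By (2) and (4),
$$u\Big(\frac{x+y}2\Big)\le s+\frac b2-\frac{b^2}{16\sigma^2}\le s-\frac{b^2}{32\sigma^2}\le s-\frac{a^2}{32\sigma^2}.$$
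The function $\log V$ is concave, so its slope to the left of $s$ is at least $\varepsilon/(4a)$. The Brunn–Minkowski inequality and (4) now give
$$\sqrt{|A||B|}\le V\Big(s-\frac{a^2}{32\sigma^2}\Big)\le V(s)\exp\Big(-\frac{\varepsilon a}{128\sigma^2}\Big)\le\delta V(s).$$
Hence $|A|/V(s)\le4\delta^2/\varepsilon\le\delta/2$. ∎

*Proof of Theorem 2.4.* We show that even the pair $(\theta,z)$, with $z=s-u(\theta)\ge0$, is private. Fix a point $(\theta,z)$ and write $s=z+u(\theta)$ and $s'=z+u'(\theta)=s+h(\theta)$. The densities of the pair at this point are $w(s)/V(s)$ under $D$ and $w(s')/V'(s')$ under $D'$.

Lemma 2.1 implies $|\sqrt{s'}-\sqrt s|\le\sigma$. Thus $w(s)\le e^{\varepsilon/2}w(s')$ unless $|\sqrt s-r_c|>4\Lambda\tau-\sigma$. The variable $x=|\sqrt s-r_c|$ has density proportional to $e^{-x/(2\tau)}$ on $[0,4\Lambda\tau]$, because the two Jacobians $2(r_c\pm x)$ have constant sum. So the exception has probability at most $e^{-2\Lambda+\varepsilon/2}\le\delta^{3/2}\le\delta/2$. Here we used that $8\delta\le\Lambda$ forces $\delta\le1/4$.

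By Lemma 2.5, $V'(s')\le e^{\varepsilon/2}V(s)$ except with probability $\delta/2$. Outside these two events the density ratio is at most $e^\varepsilon$, and Fact A.3 applies. ∎

### 2.2 Excess Empirical Risk Guarantees

**Theorem 2.6.**

1. *With $r_0=\max\{\sqrt\psi,12p\tau\}$, (3) is a Rashomon sampler with slack $(144p^2\tau^2-\psi)_+$. It lands in $\mathcal G_D(r_0^2)$ with probability at least $1-4p\tau/r_0$.*
2. *With $r_0=\max\{\sqrt\psi,\tau\sqrt{512p\Lambda}\}$, Algorithm 1 is a Rashomon sampler with slack $(r_0+8\Lambda\tau)^2-\psi$.*
3. *For every $\psi$, one of the two has slack at most $940\,p\Lambda_p\tau^2$.*

*Proof.* Both output densities are nonincreasing functions of $u$ that are constant on $\mathcal G(r_0^2)\supseteq\mathcal G(\psi)$. This gives uniformity and maximality.

*Part 1.* Expression (3) equals $\int_{r_0}^\infty\frac1{2\tau}e^{-(r-r_0)/(2\tau)}\mathbf 1\{\rho(\theta)\le r\}\,dr$. So the output is uniform on $\mathcal G(r^2)$, where $r\ge r_0$ has density proportional to $e^{-r/(2\tau)}V(r^2)$.

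By Fact A.2, $V(r^2)/r^{2p}$ is nonincreasing. Since $r_0\ge12p\tau$, so is $e^{-r/(4\tau)}V(r^2)$ on $[r_0,\infty)$. Thus $r-r_0$ is stochastically dominated by an exponential variable of mean $4\tau$, and
$$\mathbb E\,r^2\le r_0^2+8\tau r_0+32\tau^2\le(1+1/p)\,r_0^2.$$
Fact A.2 then gives $\mathbb E\,u\le\frac p{p+1}\mathbb E\,r^2\le r_0^2$. For the hitting probability, the integral of (3) over $\mathcal C$ is
$$\int_0^\infty\frac{e^{-x/(2\tau)}}{2\tau}V((r_0+x)^2)\,dx\le V(r_0^2)\int_0^\infty\frac{e^{-x/(2\tau)+2px/r_0}}{2\tau}\,dx=\frac{V(r_0^2)}{1-4p\tau/r_0},$$
and its integral over $\mathcal G(r_0^2)$ is $V(r_0^2)$.

*Part 2.* The output always satisfies $u\le s\le(r_0+8\Lambda\tau)^2$.

*Part 3.* If $\Lambda\ge p$ or $\sqrt\psi\ge12p\tau$, use Part 1. Otherwise use Part 2. For $\psi<512p\Lambda\tau^2$ the slack is at most $(\sqrt{512}+8)^2p\Lambda\tau^2\le940\,p\Lambda\tau^2$. For larger $\psi$ it is
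$$16\Lambda\tau\sqrt\psi+64\Lambda^2\tau^2\le19\Lambda\tau\sqrt\psi\le228\,p\Lambda\tau^2.\qquad∎$$

**Hitting probability of the Gibbs sampler.** The same calculation applies to (1). Since $V(\psi+x)\le e^{px/\psi}V(\psi)$, a sample from (1) misses $\mathcal G(\psi)$ with probability at most $p/(\beta\psi)$. At $\beta=\beta_0/32$ this is $32p\max\{\Lambda\tau^2/\psi,\ \tau/\sqrt\psi\}$, which answers the question of [GTU].

### 2.3 Excess Population Risk Guarantees

Let the records be i.i.d., let $\bar{\mathcal L}=\mathbb E_d\,\ell(\cdot;d)$, and let $\bar u=\bar{\mathcal L}-\min_{\mathcal C}\bar{\mathcal L}$.

**Theorem 2.7.** *Suppose that for every $D$ the output density of an algorithm is a nonincreasing function of $u_D$. The function may depend on $D$. Then, with expectations over the data and the output,*
$$\sqrt{\mathbb E\,\bar u(\theta)}\le\sqrt{\mathbb E\,u_D(\theta)}+O\Big(L\sqrt{\frac{\log n\,\log(np)}{mn}}\Big).$$

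The proof, in Appendix B.1, views the uniform distribution on a sublevel set as an empirical risk minimizer in Wasserstein space. The theorem covers (1), (3) and Algorithm 1. With Theorem 2.6, it gives excess population risk
$$O\Big(\psi+\frac{L^2p\Lambda_p}{m\varepsilon^2n^2}+\frac{L^2\log n\log(np)}{mn}\Big).$$

## 3 A Langevin Diffusion with a Private Path

The diffusion of [GTU] can be stopped at any time, and it remains private for nonconvex losses. We keep both properties at a larger $\beta$. Their drift jumps at the boundary of the Rashomon set, so its sensitivity does not decay with $n$. We replace the jump by a ramp.

Fix $\psi>0$ and $B>0$. Let $\chi(r)=\min\{1,(r/\sqrt\psi-1)_+\}$, and let $\Pi_B$ be the projection onto the centered ball of radius $B$. Lemma 2.1 uses strong convexity, so we replace $\rho_D$ by
$$\hat\rho_D(\theta)=\sup_{y\in\mathcal C\setminus\{\theta\}}\min\Big\{\sqrt{a_y},\ \frac{a_y}{\sqrt{m/2}\,\|\theta-y\|}\Big\},\qquad a_y=\big(\mathcal L(\theta;D)-\mathcal L(y;D)\big)_+.$$
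Start from a uniform point of $\mathcal C$ and run, with normal reflection at $\partial\mathcal C$,
$$d\theta_t=-\beta v_D(\theta_t)\,dt+\sqrt2\,dW_t,\qquad v_D=\nabla\mathcal L(\cdot;D)-(1-\chi(\hat\rho_D))\,\Pi_B\nabla\mathcal L(\cdot;D).\tag{5}$$
The parameters are
$$\sigma_*=\sigma+\frac B{\sqrt{2m}}\min\Big\{1,\frac{2\sigma}{\sqrt\psi}\Big\},\qquad H=2\log\frac n\delta,\qquad\tau_*=\frac{\sigma_*\sqrt{\Lambda H}}\varepsilon,$$
$$\beta=\frac1{16}\min\Big\{\frac1{\tau_*^2},\frac1{\tau_*\sqrt\psi}\Big\},\qquad T=\frac{e(1+4\beta\psi)H}{2\beta m}.$$

**Theorem 3.1.**

1. *For any continuously differentiable $L$-Lipschitz losses, releasing $(\theta_t)_{0\le t\le T}$ is $(\varepsilon,\delta)$-DP.*
2. *Suppose also that each $\mathcal L(\cdot;D)$ is $m$-strongly convex with a Lipschitz gradient, and that $\|\nabla\mathcal L(\cdot;D)\|\le B$ on $\mathcal G_D(4\psi)$. Then the stationary law of (5) is a Rashomon sampler with slack $p/\beta+2\sqrt{\psi p/\beta}$, and $\theta_T$ is within total variation distance $\delta$ of it.*

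The proof is in Appendix B.2.

**Comparison with [GTU].** The choice $B=L$ is always valid. The proof in [GTU] bounds the gradient of an $M$-smooth loss on the Rashomon set by $O(\sqrt{M\psi})$. This holds when the loss is convex and $M$-smooth on $\mathbb R^p$ and its global minimizer lies in $\mathcal C$. In that case we take $B=\sqrt{8M\psi}$, and with $\kappa=M/m$ we get $\sigma_*=\sigma+2\sqrt\kappa\min\{\sqrt\psi,2\sigma\}$. Up to logarithms, our $\beta$ is then never smaller than their $\varepsilon^2/(\sigma^2+\kappa\psi)$. Since $\sigma_*\le5\sqrt\kappa\,\sigma$, it also satisfies
$$\beta=\widetilde\Omega\Big(\min\Big\{\frac1{\kappa\tau^2},\frac1{\tau\sqrt{\kappa\psi}}\Big\}\Big).$$
For fixed $\psi$ this grows almost linearly in $n$, while their path-private $\beta$ stays bounded.

## 4 DP-ERM and Convex Losses

### 4.1 Pure DP and Strongly Convex Losses

At $\psi=0$, one sample from (3) has expected excess empirical risk at most $288L^2p^2/(m\varepsilon^2n^2)$. This is optimal by Theorem C.3. The iterated mechanism of [GTU, Theorem 4.2] has $p^2+p\log n$ in place of $p^2$.

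### 4.2 Approximate DP and Convex Losses

For convex losses and general $\psi$, [GTU] obtain slack $O(LRp/(\varepsilon n))$, where $R$ is the diameter of $\mathcal C$.

**Corollary 4.1.** *For convex $L$-Lipschitz losses and every $\psi$, there is an $(\varepsilon,\delta)$-DP Rashomon sampler with slack $O\big(LR\sqrt{p\Lambda_p}/(\varepsilon n)\big)$.*

*Proof.* Add $\frac m2\|\theta-\theta_0\|^2$ to the loss, for a fixed $\theta_0\in\mathcal C$. Sections 2.1 and 2.2 use $L$ only through the Lipschitz constant of $h$, which is unchanged. The excess loss changes by at most $mR^2/2$ at each point. So the regularized Rashomon set with threshold $\psi+mR^2/2$ contains $\mathcal G_D(\psi)$. Theorem 2.6 at that threshold gives a sampler for $\mathcal G_D(\psi)$ with slack $mR^2+O(L^2p\Lambda_p/(m\varepsilon^2n^2))$. Take $m=L\sqrt{p\Lambda_p}/(\varepsilon nR)$. ∎

## 5 Discussion and Future Directions

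Sampling from a Rashomon set requires no more slack than private optimization, up to a constant. Four questions remain.

- Our diffusion targets a rounded version of (1), and we do not show that it has optimal slack. Algorithm 1 has optimal slack in its range, but its privacy uses strong convexity. Can one algorithm have both advantages?
- We analyze exact samplers. What is the oracle complexity of implementing them?
- The instance in Theorem C.2 is nonsmooth. Do well-conditioned losses allow a higher hitting probability?
- Can the logarithms in Theorem 2.7 be removed? For $\psi=O(\sigma^2)$, the generalization term of [GTU] has none.

## References

- [ABV98] J. Arias-de-Reyna, K. Ball, R. Villa. Concentration of the distances in finite dimensional normed spaces. *Mathematika*, 1998.
- [AD20] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
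- [Bre01] L. Breiman. Statistical modeling: the two cultures. *Statistical Science*, 2001.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- [BSU17] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.
- [GDGK20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.
- [GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.
- [GTU] A. Ganesh, A. Thakurta, J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KZ21] Y. Klochkov, N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS 2021.
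- [MASN16] K. Minami, H. Arai, I. Sato, H. Nakagawa. Differential privacy without sensitivity. NeurIPS 2016.
- [Mau91] B. Maurey. Some deviation inequalities. *GAFA*, 1991.
- [McC97] R. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 1997.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [RA19] M. Reimherr, J. Awan. KNG: the K-norm gradient mechanism. NeurIPS 2019.
- [SSSS09] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT 2009.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
- [Tan79] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 1979.

## A Preliminaries

**Fact A.1** (Prékopa–Leindler and Brunn–Minkowski). If nonnegative measurable functions satisfy $f(x)g(y)\le k(\frac{x+y}2)^2$ for all $x,y$, then $\int f\int g\le(\int k)^2$. For nonempty compact $A,B\subset\mathbb R^p$ and $t\in[0,1]$,
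$$|(1-t)A+tB|^{1/p}\ge(1-t)|A|^{1/p}+t|B|^{1/p}.$$
In particular, $|\frac{A+B}2|\ge\sqrt{|A||B|}$.

**Fact A.2.** Let $f$ be continuous and convex on $\mathcal C$ with minimum $0$, and let $V(s)=|\{f\le s\}|$. On $(0,\infty)$, $\log V$ is concave and $V(s)/s^p$ is nonincreasing. The average of $f$ over $\{f\le s\}$ is at most $ps/(p+1)$. If $f$ has a unique minimizer, $V$ takes every value in $[0,|\mathcal C|]$.

*Proof.* By Brunn–Minkowski, $V^{1/p}$ is concave and nonnegative on $[0,\infty)$. This gives the first two claims and continuity on $(0,\infty)$. The average equals $\int_0^s(1-V(x)/V(s))\,dx\le\int_0^s(1-(x/s)^p)\,dx$. If the minimizer is unique, $V(s)\to0$ as $s\to0$. ∎

**Fact A.3.** Suppose that for all ordered pairs of neighbors, the output densities satisfy $\Pr_{P}[P>e^\varepsilon P']\le\delta$. Then the algorithm is $(\varepsilon,\delta)$-DP. For any $(\varepsilon,\delta)$-DP algorithm, the output laws on data sets differing in $k$ records satisfy $P(S)\le e^{k\varepsilon}(P'(S)+k\delta)$ (*group privacy*).

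**Fact A.4** (See [BGL14, Chapter 5]). Let $\pi\propto e^{-f}$ on $\mathcal C$. If $f$ is $c$-strongly convex, then $\pi$ satisfies a log-Sobolev inequality (LSI) with constant $c$. Adding a function of oscillation $\omega$ to $f$ turns an LSI constant $c$ into at least $ce^{-\omega}$. If $\nabla f$ is Lipschitz and $\pi$ has LSI constant $c$, the law $P_t$ of the reflected LD with drift $-\nabla f$ satisfies $\mathrm{KL}(P_t\|\pi)\le e^{-2ct}\,\mathrm{KL}(P_0\|\pi)$.

**Fact A.5** ([McC97]). Let $(X_0,X_1)$ be an optimal coupling, for the Wasserstein distance $W_2$, of two densities on $\mathcal C$ bounded by $K$. Then $(1-t)X_0+tX_1$ has a density bounded by $K$ for all $t\in[0,1]$.

**Fact A.6** ([KZ21, Theorem 1.1]). Consider a loss with values in $[0,K]$ on a closed subset of a separable Hilbert space, whose population risk $\mathcal R$ has a minimizer $w^*$. Suppose that $\mathbb E_d(\ell(w;d)-\ell(w^*;d))^2\le K(\mathcal R(w)-\mathcal R(w^*))$ for all $w$. Suppose that the empirical minimizer $\hat w$ is $g$-uniformly stable, meaning that replacing a record changes each $\ell(\hat w;d)$ by at most $g$. Then for $\zeta\le1/2$, with probability at least $1-\zeta$,
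$$\mathcal R(\hat w)-\mathcal R(w^*)=O\big((g\log n+K/n)\log(1/\zeta)\big).$$

Finally, Lipschitzness and strong convexity force $\mathcal C$ to have diameter at most $2L/m$. So each loss has oscillation at most $2L^2/m=n^2\sigma^2$.

## B Proofs from Sections 2 and 3

### B.1 Proof of Theorem 2.7

Put $g=n\sigma^2=2L^2/(mn)$. After subtracting its minimum, each loss takes values in $[0,ng]$. For $v\in(0,|\mathcal C|]$, let $\mathcal W_v$ be the set of probability densities on $\mathcal C$ bounded by $1/v$. It is closed in $L^2(\mathcal C)$. Define $\ell(\mu;d)=\int\ell(\cdot;d)\,d\mu$.

**Stability at a fixed volume.** We run the argument of [SSSS09] in Wasserstein space. Let $f$ be continuous and $m$-strongly convex. Over $\mathcal W_v$, the integral $\int f\,d\mu$ is minimized by the uniform law $\mu_f$ on the sublevel set of $f$ with volume $v$.

Let $\mu_t$ interpolate from $\mu_f$ to $\mu\in\mathcal W_v$ as in Fact A.5. Then $\mu_t\in\mathcal W_v$, so
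$$\int f\,d\mu_f\le\int f\,d\mu_t\le(1-t)\int f\,d\mu_f+t\int f\,d\mu-\frac m2t(1-t)W_2^2(\mu,\mu_f).$$
Rearranging and letting $t\to0$ gives
$$\int f\,d\mu-\int f\,d\mu_f\ge\frac m2W_2^2(\mu,\mu_f).\tag{6}$$

Write $\mu_{D,v}$ for the minimizer when $f=\mathcal L(\cdot;D)$. Adding (6) for two neighbors shows that $W=W_2(\mu_{D,v},\mu_{D',v})$ satisfies $mW^2\le(2L/n)W$. Since $|\ell(\mu;d)-\ell(\nu;d)|\le LW_2(\mu,\nu)$, the map $D\mapsto\mu_{D,v}$ is $g$-uniformly stable. Taking $f=\bar{\mathcal L}$ in (6) verifies the second-moment condition of Fact A.6 with $K=ng$.

**Comparing the risks at a fixed volume.** Let
$$P_v=\int\bar u\,d\mu_{D,v},\qquad E_v=\int u_D\,d\mu_{D,v},\qquad O_v=\min_{\mu\in\mathcal W_v}\int\bar u\,d\mu.$$
By Fact A.6, $P_v\le O_v+O(g\log n\log(1/\zeta))$ with probability $1-\zeta$.

Uniform stability bounds the expected generalization gap by $g$, and $\mathbb E\min\mathcal L(\cdot;D)\le\min\bar{\mathcal L}$. Hence $\mathbb E\,E_v\ge\mathbb E\,P_v-g\ge O_v-g$.

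By Lemma 2.1, $\sqrt{E_v}=\min_{\mu\in\mathcal W_v}\|\rho_D\|_{L^2(\mu)}$ changes by at most $\sigma$ when a record is replaced. Its variance is thus at most $g$ by the Efron–Stein inequality, so $\mathbb E\sqrt{E_v}\ge\sqrt{O_v}-\sqrt{2g}$. McDiarmid's inequality gives $\sqrt{E_v}\ge\mathbb E\sqrt{E_v}-\sqrt{g\log(1/\zeta)}$ with probability $1-\zeta$. So with probability $1-2\zeta$,
$$\sqrt{P_v}\le\sqrt{E_v}+O\big(\sqrt{g\log n\log(1/\zeta)}\big).\tag{7}$$

**All volumes at once.** Let $v_j=(1-1/n)^j|\mathcal C|$ for $0\le j\le J=\lceil2pn\log n\rceil$, and take $\zeta=1/(2n(J+1))$. Then $\log(1/\zeta)=O(\log(np))$, and (7) holds at every $v_j$ with probability $1-1/n$.

If $v_{j+1}\le v\le v_j$, then $\mu_{D,v}$ and $\mu_{D,v_j}$ are within total variation distance $1/n$. So $P_v$ and $E_v$ are within $g$ of their values at $v_j$.

If $v<v_J$, Fact A.2 gives $V_D(\sigma^2)\ge n^{-2p}|\mathcal C|\ge v_J$. Both $\mu_{D,v}$ and $\mu_{D,v_J}$ are then supported on $\mathcal G_D(\sigma^2)$, which has diameter at most $4L/(mn)$. So $P_v$ and $E_v$ are within $2g$ of their values at $v_J$.

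Thus (7) holds for all $v$ simultaneously with probability $1-1/n$. The complementary event contributes at most $g$ to $\mathbb E\,\bar u$. A density that is nonincreasing in $u_D$ is a mixture of the laws $\mu_{D,v}$. Minkowski's inequality, over $D$ and the mixing variable, finishes the proof. ∎

### B.2 Proof of Theorem 3.1

**Privacy.** For $c>0$, the map $a\mapsto\min\{\sqrt a,a/c\}$ is $(1/c)$-Lipschitz on $[0,\infty)$. Replacing a record changes $a_y$ by at most $\sqrt{2m}\,\sigma\|\theta-y\|$. Hence $|\hat\rho-\hat\rho'|\le2\sigma$, with no convexity assumption.

For $c\in[0,1]$, the map $I-c\,\Pi_B$ is nonexpansive, being a convex combination of $I$ and $I-\Pi_B$. Changing first the gradient and then $\hat\rho$ gives
$$\|v-v'\|\le\frac{2L}n+B\min\Big\{1,\frac{2\sigma}{\sqrt\psi}\Big\}=\sqrt{2m}\,\sigma_*.$$

The drift is bounded and measurable. So (5) has a unique weak solution, obtained from reflected Brownian motion [Tan79] by Girsanov's theorem. Under $D$, the log-likelihood ratio of the two driving paths is $N_T+\frac12\langle N\rangle_T$, where $N$ is a continuous martingale with
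$$\langle N\rangle_T=\frac{\beta^2}2\int_0^T\|(v-v')(\theta_t)\|^2dt\le\beta^2m\sigma_*^2T=\frac e2(\beta+4\beta^2\psi)H\sigma_*^2\le\frac{5e}{128}\cdot\frac{\varepsilon^2}\Lambda\le\frac{\varepsilon^2}{8\Lambda}.$$
The log-likelihood ratio exceeds $\varepsilon$ only if $N_T>\varepsilon/2$. By the exponential martingale inequality, this has probability at most $e^{-\Lambda}=\delta$. The trajectory is a data-independent function of the driving path, so Fact A.3 proves Part 1.

**Stationary law.** We always have $\hat\rho\le\rho$. Under strong convexity, (2) shows that $y=\theta^*$ gives equality. The projection $\Pi_B$ acts as the identity on the gradient wherever $\chi(\rho)<1$. Therefore $v=\chi(\rho)\nabla u=\nabla\Phi$, where
$$\Phi=\phi(u),\qquad\phi(s)=\int_0^s\chi(\sqrt x)\,dx.$$
The function $\Phi$ is convex and nonnegative, vanishes on $\mathcal G(\psi)$, and has a Lipschitz gradient. So the stationary law $\pi\propto e^{-\beta\Phi}$ is uniform and maximal on $\mathcal G(\psi)$.

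This law is a mixture of uniform laws on sets $\{\Phi\le s\}$, with mixing density proportional to $e^{-\beta s}|\{\Phi\le s\}|$. By Fact A.2, $s$ is dominated by a Gamma variable of mean $(p+1)/\beta$, and hence $\mathbb E_\pi\Phi\le p/\beta$. Comparing derivatives in $r$ shows that $\phi(r^2)\ge(r-\sqrt\psi)_+^2$. Thus $\sqrt{\mathbb E_\pi u}\le\sqrt\psi+\sqrt{p/\beta}$, which is the claimed slack.

**Convergence.** We use the interpolation from [GTU, Lemma B.4]. Note that $0\le u-\Phi\le4\psi$, and let $a=1/(1+4\beta\psi)$. The function $\beta((1-a)\Phi+au)$ is $a\beta m$-strongly convex, and it differs from $\beta\Phi$ by a function of oscillation at most $1$. By Fact A.4, $\pi$ has LSI constant $c=a\beta m/e$, and $2cT=H$.

The initial divergence is at most $\beta\max\Phi\le\beta n^2\sigma^2\le n^2$, using $\varepsilon\le\Lambda\le H$. So $\mathrm{KL}(P_T\|\pi)\le n^2e^{-H}=\delta^2$, and Pinsker's inequality completes the proof. ∎

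## C Lower Bounds

Throughout this appendix (R) holds, so $\Lambda>4$ and $n\delta^{3/4}\le1/16$. We take $\mathcal C$ to be the centered ball of radius $L/(2m)$ and use coordinates $x=\sqrt{m/2}\,\theta$. In these coordinates the radius is $X=n\sigma/4$, and (R) says $\sqrt\psi\le X/2$. We use two losses, each $L$-Lipschitz and $m$-strongly convex in $\theta$:

- the *quadratic loss* $\|x-d\|^2$, with $\|d\|\le X$;
- the *radial loss* $\|x\|^2+2Xd\|x\|$, with $d\in\{0,1\}$.

### C.1 The Inverse Temperature

**Theorem C.1.** *Suppose also that $\Lambda\le\varepsilon n$. For the quadratic loss with $p=1$, (1) is not $(\varepsilon,\delta)$-DP if $\beta>32\beta_0$.*

*Proof.* Let $a=X/n=\sigma/4$. Take one record equal to $\pm X$ and all others equal to $0$. The two output densities are
$$q_\pm(x)=Z^{-1}\exp\big(-\beta((x\mp a)^2-\psi)_+\big),$$
with a common normalizer $Z\le2X$. For $x\ge\sqrt\psi$,
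$$\log\frac{q_+(x)}{q_-(x)}=\beta\big[(x+a)^2-\max\{(x-a)^2,\psi\}\big]\ge2\beta ax.$$
Let $x_0=\max\{\sqrt\psi,4/(\beta\tau)\}$ and $S=[x_0,X]$. On $S$ the ratio is at least $e^{2\varepsilon}$. Privacy would therefore imply
$$q_+(S)\le\frac\delta{1-e^{-\varepsilon}}\le\frac{2\delta}\varepsilon\le\frac{\sqrt\delta}{2n}.\tag{8}$$

If $\beta>32/(\tau\sqrt\psi)$, then $x_0=\sqrt\psi$. If $\beta>32/(\Lambda\tau^2)$, then $4/(\beta\tau)<\Lambda\tau/8\le X/2$ and $16/(\beta\tau^2)<\Lambda/2$. In either case $x_0\le X/2$ and $\beta(x_0^2-\psi)<\Lambda/2$.

If $x_0\ge a$, then $q_+>\sqrt\delta/(2X)$ on $[x_0,x_0+a]\subseteq S$, which contradicts (8). If $x_0<a$, then $S\supseteq[a,X]$. This interval has mass at least $1/4$, because $q_+$ is nonincreasing in $|x-a|$ and $X+a\le3(X-a)$. This also contradicts (8). ∎

### C.2 Hitting Probability and Slack

**Theorem C.2.** *Let $\psi>0$, and consider any $(\varepsilon,\delta)$-DP Rashomon sampler for the radial loss.*

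1. *On some data set, it misses $\mathcal G_D(\psi)$ with probability at least $\frac1{66}\min\{1,p\tau/\sqrt\psi\}$.*
2. *If $\Lambda\tau\le\sqrt\psi\le p\tau/80$, its slack is at least $\Lambda\tau\sqrt\psi/64$.*

*Proof.* Let $D_k$ contain exactly $k$ ones, let $\pi_k$ be the output law on $D_k$, and put $r=\sqrt\psi$. The excess loss is $u_k(x)=\|x\|^2+k\sigma\|x\|/2$. The Rashomon set $\mathcal G_0$ is the ball of radius $r$. Substitution into $u_k$ shows that $\mathcal G_k$ is a ball of radius at most $r(1-\frac15\min\{1,k\sigma/r\})$.

*Part 1.* Take $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, and let $y=\min\{1,p\tau/r\}$. The shell $\mathcal G_0\setminus\mathcal G_k$ contains a fraction at least $1-e^{-y/10}\ge y/11$ of the volume of $\mathcal G_0$. Let $\varphi$ be the larger of the miss probabilities on $D_0$ and $D_k$. Uniformity and group privacy give
$$(1-\varphi)\frac y{11}\le\pi_0(\mathcal G_0\setminus\mathcal G_k)\le e\Big(\varphi+\frac\delta\varepsilon\Big).$$
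By (R), $y\ge4/(\varepsilon n)$ and so $e\delta/\varepsilon\le y/22$. Hence $y/22\le(e+1/11)\varphi\le3\varphi$.

*Part 2.* Take $k=\lfloor\Lambda/(4\varepsilon)\rfloor$, so that $\Lambda\tau/8\le k\sigma\le r$ and $k\le n$. Let $S=\{\|x\|\le r-k\sigma/10\}$. Uniformity on $\mathcal G_0$ gives
$$\pi_0(S)\le\Big(1-\frac{k\sigma}{10r}\Big)^p\le e^{-p\Lambda\tau/(80r)}\le\delta.$$
By group privacy, $\pi_k(S)\le2k\delta^{3/4}\le k/(8n)$. Outside $S$,
$$u_k\ge\Big(r-\frac{k\sigma}{10}\Big)\Big(r+\frac{2k\sigma}5\Big)\ge\psi+\frac{k\sigma r}4.$$
Using $k\sigma\le r$ and $\psi\le rn\sigma/8$, we conclude that
$$\mathbb E_{\pi_k}u_k\ge\psi+\frac{k\sigma r}4-\frac k{8n}\cdot2\psi\ge\psi+\frac{k\sigma r}8\ge\psi+\frac{\Lambda\tau r}{64}.\qquad∎$$

### C.3 Small Thresholds

The first case of Informal Theorem 1.3 follows from the DP-ERM lower bound, applied to $\psi+\gamma$. This bound is essentially due to [BST14, SU16]. We include a proof, using the fingerprinting lemma of [BSU17], to cover the exact range (R).

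**Theorem C.3.** *For the quadratic loss, every $(\varepsilon,\delta)$-DP algorithm has $\mathbb E\,u_D=\Omega(\min\{p\Lambda_p\tau^2,\,n^2\sigma^2\})$ on some data set.*

*Proof.* Suppose first that $p<64$. Use $k=\lfloor1/\varepsilon\rfloor$ copies of $\pm Xe_1$, padded with zeros. By group privacy, on one of these two data sets the first output coordinate fails to have the correct sign with probability at least $1/4$. The risk there is at least $\frac14(k\sigma/4)^2=\Omega(\tau^2)$.

Now let $p\ge64$, and set
$$q=\min\Big\{\frac\Lambda4,\frac p{64},\varepsilon n\Big\},\qquad k=\Big\lfloor\frac q\varepsilon\Big\rfloor,\qquad N=\Big\lfloor\min\Big\{\frac18\sqrt{\frac pq},\frac nk\Big\}\Big\rfloor.$$
All three are at least $1$. Draw $\mu$ uniformly from $[-1,1]^p$. Given $\mu$, draw $z_1,\dots,z_N\in\{\pm1\}^p$ with independent coordinates and mean $\mu$, and let $\bar z$ be their average. The data set holds $k$ copies of each $Xz_i/\sqrt p$, padded with zeros. Its minimizer is $b\bar z$, where $b=Nk\sigma/(4\sqrt p)$.

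Let $f$ be the output divided by $b$ and clipped to $[-1,1]^p$. The risk is at least $b^2\,\mathbb E\|f-\bar z\|_2^2$. Put $T_i=\langle f,z_i-\mu\rangle\le2p$.

Differentiating the likelihood gives $\mathbb E[f_j\sum_i(z_{ij}-\mu_j)\mid\mu]=(1-\mu_j^2)\,\partial_{\mu_j}\mathbb E[f_j\mid\mu]$. Integrating by parts,
$$\sum_i\mathbb E\,T_i=2\,\mathbb E\langle f,\mu\rangle\ge\frac{2p}3-2\,\mathbb E\|f-\bar z\|_1.$$

For an upper bound, condition on $\mu$ and replace block $i$ by an independent copy. Hoeffding's inequality and group privacy give $\Pr[T_i>t]\le e^{q-t^2/(2p)}+k\delta^{3/4}$. Cap the first term at $1$ and integrate over $[0,2p]$ to get
$$\sum_i\mathbb E\,T_i\le N\big(\sqrt{2pq}+\sqrt{\pi p/2}\big)+2pn\delta^{3/4}\le\frac{3p}8+\frac p8=\frac p2.$$

So $\mathbb E\|f-\bar z\|_1\ge p/12$, and the risk is at least $b^2p/144=(Nk\sigma/48)^2$. Finally, $Nk=\Omega(\min\{\sqrt{pq}/\varepsilon,n\})$ and $pq=\Omega(\min\{p\Lambda_p,\varepsilon^2n^2\})$. ∎
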